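# Limits of Decentralized Voltage Control on Linearized Radial Grids with Uncertain Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central controller can keep the voltages of a grid with uncertain topology within limits at all but finitely many time steps. Given enough reactive power, the permitted deviation need only exceed the largest one-step disturbance $\eta$. We determine how much of this guarantee survives decentralization, in the linearized radial model with worst-case disturbances and with voltages as the only measurements. Without communication, a path of $n$ buses needs a permitted deviation of at least $(1-o(1))\,\eta n/\log_2 n$. This holds for nonlinear, randomized controllers that know the grid and have unlimited reactive power. The bound is tight within a factor of $3.17+o(1)$: with unlimited reactive power at every bus, a controller that signals through the voltages attains it on every unknown radial grid with bounded reactance ratio. We also consider a communication graph that is fixed before the topology and carries messages one hop per step. If, in addition, all buses other than the substation have bounded degree, the worst-case permitted deviation needed is $\eta$ times the burning number of that graph, up to a logarithmic factor.

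## I. Introduction

Inverters on a distribution grid can regulate voltage by adjusting their reactive power. The correct adjustment depends on the grid topology, which the operator may not know, and on loads and generation, which change continually. Yeh, Yu, Shi, and Wierman [1], [2], building on [3], showed that both difficulties can be overcome together in the linearized power flow model. Their controller violates the voltage limits only finitely often, even under adversarial disturbances.

This guarantee needs very little room. Define the *headroom* as the half-width of the permitted voltage band divided by the largest one-step disturbance. When reactive power is ample, any headroom greater than 1 suffices, whatever the size of the grid. However, the controller collects every measurement at every step. The first open direction listed in [1] is to decentralize it, for instance with the distributed model chasing method of [4], which assumes that the interconnection graph is known.

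Existing results do not say whether this is possible. On the positive side, local controllers with memory can regulate constant loads when reactive power is unlimited [5], and recent communication-free designs are stable under bounded disturbances [6]. Two bits per step between electrical neighbors suffice for constant loads even with reactive power limits [7]. The disturbance margin of a given affine architecture can be computed by convex programming [8]. None of these results identifies the least headroom that a decentralized controller needs.

On the negative side, the closest work is that of Bolognani, Carli, Cavraro, and Zampieri [9], [10]. They show that a broad class of local controllers with limited reactive power can settle at infeasible equilibria. Controllers that use only the current local voltage are also known to be insufficient [5]. These results concern restricted classes of control laws. A bound for all control laws must account for signaling: a bus can encode a message in its injection, and other buses can read it from their voltages. This phenomenon is familiar in decentralized control [11], [12] and has been used deliberately in DC microgrids [13].

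### A. Contributions

We show that the guarantee of [1] cannot be decentralized under its own assumptions, and we quantify the loss. All results use the linearized model and the voltage-only measurements of [1].

1. On every radial grid of depth $D$, finitely many violations without communication require headroom $(1-o(1))D/\log_2 D$. If a coordinator broadcasts $B$ bits per step, they require $\Omega(D/(B+\log D))$. One disturbance distribution, independent of the controller, defeats all controllers (Theorem 1).
2. With unlimited reactive power at every bus and a bounded ratio between line reactances, headroom $(3.17+o(1))\,n/\log_2 n$ suffices without communication on every unknown $n$-bus radial grid (Theorem 2).
3. If branch buses also have bounded degree, we determine the worst-case headroom for every fixed communication graph, up to a logarithmic factor. It is the burning number of the graph, a parameter introduced in [14] to model contagion (Theorem 3).

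To our knowledge, these are the first bounds on headroom that grow with the grid and apply to arbitrary decentralized control laws.

Several ingredients have precedents. We count volumes as in data-rate theorems [15], [16], and we reconstruct voltages from the far end of a feeder as in backward-sweep load flow. The upper bounds use inverter probing [17] and generic signal amplitudes in the spirit of [18]. The main new observation is that, under any safe communication-free controller, the voltage at a *single* bus determines the direction of the disturbance at *every* bus on its path to the substation.

## II. Model

We use the simplified DistFlow model [19] in the form given in [1]. The grid is a tree on the substation $0$ and the branch buses $[n]=\{1,\dots,n\}$. Line $e$ has reactance $x_e>0$, and $\mathcal P_i$ is the set of lines between $0$ and $i$. The *depth* of the grid is $\max_i|\mathcal P_i|$. A *feeder* is a component that remains when the substation is deleted. Define

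$$X_{ij}=2\sum_{e\in\mathcal P_i\cap\mathcal P_j}x_e . \tag{1}$$

Let $q(t)$ be the controllable reactive injection, with $q(0)=0$, and let $v^{\rm par}(t)$ be the exogenous contribution to the squared voltage magnitudes. Then

$$v(t+1)=Xq(t)+v^{\rm par}(t)=v(t)+Xu(t)+w(t), \tag{2}$$

where $u(t)=q(t)-q(t-1)$ and $w(t)=v^{\rm par}(t)-v^{\rm par}(t-1)$.

We measure voltages from the midpoint of the permitted band, in units of the bound $\eta$ on $\|w(t)\|_\infty$. The band becomes $[-b,b]^n$, where $b$ is the headroom. A *mistake* is a time $t$ with $\|v(t)\|_\infty>b$.

The matrix $L=X^{-1}$ is the grounded Laplacian of the tree (see, e.g., [7, Proposition 1]):

$$(Lf)_i=\sum_{j\sim i}\frac{f_i-f_j}{2x_{ij}},\qquad f_0:=0 . \tag{3}$$

We call $f$ *harmonic* at $i$ if $(Lf)_i=0$. Values prescribed on a set of buses that includes the substation have a unique extension that is harmonic elsewhere. By the maximum principle, the extension does not exceed the prescribed values in absolute size.

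**Definition 1 (Local controller).** Let $\Gamma$ be a communication graph on $[n]$, with distance $d_\Gamma$. A controller is *$\Gamma$-local* if each $q_i(t)$ is a Borel function of the measurements

$$v_j(t'),\qquad t'\le t,\quad d_\Gamma(i,j)\le t+1-t' . \tag{4}$$

These functions may depend on $i$, on $t$, and on a shared random seed that is independent of the disturbance. If $\Gamma$ has no edges, we write $\Gamma=\emptyset$ and call the controller *communication-free*. A *$B$-bit coordinator* sees $v(1),\dots,v(t)$ and the seed, and broadcasts $B$ bits before $q(t)$ is chosen.

Links therefore have unlimited bandwidth and carry one round of messages per step. The complete graph gives the centralized setting of [1]. If the grid is known and $\Gamma$ contains its lines between branch buses, then $u(t)=-Lv(t)$ is $\Gamma$-local and achieves headroom 1.

No controller achieves less than 1. Indeed, let $v_1^{\rm par}$ alternate between $0$ and a fresh random sign. At every second step, the two possible voltages at bus 1 are 2 apart.

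## III. Decentralized Robust Voltage Control

We first describe the controller that shows our lower bounds to be tight. We then state the assumptions and main results.

### A. Algorithm

By (3), one voltage can be shifted while all others stay fixed, provided that the bus and its electrical neighbors act together. Algorithm 1 makes such shifts with a fixed size, so the neighbors need to learn only one sign. They learn it through an *exchange*.

> **Algorithm 1: Cyclic Sign Controller**
>
> *Inputs*
> - the matrix $X$, and $L=X^{-1}$
> - a partition of the buses into groups $J_1,\dots,J_g$
> - for each group, an exchange of length $m$ and amplitude $A$
>
> *Procedure.* Set $P=g(m+1)$. Serve the groups in cyclic order, spending $m+1$ steps on each. To serve $J$ from time $t_0$:
> 1. Let $\sigma_j\in\{-1,1\}$ be the sign of $v_j(t_0)$ for $j\in J$, with zero counted as positive. Let $\sigma_j=0$ for $j\notin J$.
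> 2. For $\tau=1,\dots,m$, apply $q(t_0+\tau-1)=q(t_0-1)+z_\tau$, where $z_\tau$ is given by the exchange.
> 3. Apply $q(t_0+m)=q(t_0-1)-(P+1)L\sigma$.

**Definition 2 (Exchange).** An *exchange* for $J$ of length $m$ and amplitude $A$ is a rule for choosing $z_1,\dots,z_m$, using only the information available to each bus, with two properties whenever $\|w(t)\|_\infty\le1$ throughout. First, $\|Xz_\tau\|_\infty\le A$ for all $\tau$. Second, at time $t_0+m$ every branch bus knows $\sigma_j$ for each of its electrical neighbors $j\in J$.

The second property makes Step 3 implementable. When the grid is unknown, we precede Algorithm 1 with a finite probing phase (Lemma 7).

### B. Assumptions

**Assumption 1.** The sequence $v^{\rm par}(t)$ is bounded, and $\|w(t)\|_\infty\le1$ for all $t$.

This is the disturbance model of [1] in our units.

**Assumption 2.** The grid belongs to the known class $\mathcal R(n,\kappa,\Delta)$ of trees in which every line satisfies $1\le 2x_e\le\kappa$ and every branch bus meets at most $\Delta$ lines, where $2\le\Delta\le n$.

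The lower bound on reactances fixes the unit of reactive power. The substation may serve any number of feeders, and $\Delta=n$ allows every topology. By (3), $\|L\|_\infty\le2\Delta$, where the norm is the largest absolute row sum.

**Assumption 3.** Every branch bus can inject any amount of reactive power.

This assumption can only help the controller, so our lower bounds remain valid without it. It separates the cost of missing information from the effect of limited reactive power studied in [9], [10].

**Definition 3 (Required headroom).** We write $b^\star(\Gamma)$ for the infimum of all $b$ for which some deterministic $\Gamma$-local controller makes finitely many mistakes for every grid and disturbance allowed by Assumptions 1–3.

### C. Main results

Our first result applies to each grid individually and places no restriction on its reactances.

**Theorem 1 (Lower bound).** *Fix a radial grid of depth $D$, a headroom $b\ge1$, and an integer $B\ge0$. In each case below there is a random disturbance, satisfying Assumption 1 and taking values in $[-T,T]^n$, for which the conclusion holds for every communication-free controller with a $B$-bit coordinator. The controller may be randomized and may know the grid.*

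*(i) Let $0<\delta<1$ and $T=\lfloor b/(1-\delta)\rfloor+1$. If*

$$T\big(B+\log_2(b/\delta)\big)\le D-2, \tag{5}$$

*then almost surely the mistakes have lower density at least $1/(4T)$. In particular, there are infinitely many.*

*(ii) Suppose injections are restricted to $\|q(t)\|_\infty\le\bar q$. Let*

$$V=\|X\|_\infty\,\bar q+D,\qquad T=\left\lfloor\frac{D-2}{B+\log_2(2V)}\right\rfloor .$$

*If $b\le T/4$, then almost surely the mistakes have lower density at least $1/8$.*

Part (ii) gives a separation within the hypotheses of [1]. Theorem 1 of that paper guarantees finitely many mistakes if $X$ and $v^{\rm par}(t)$ lie in known compact convex sets $\mathcal X$ and $\mathcal V^{\rm par}$, and every pair from these sets admits an allowed $q$ with $\|Xq+v^{\rm par}\|_\infty\le b-1-\epsilon$, for a known $\epsilon>0$.

Take $\mathcal X$ to be the convex hull of the matrices of $\mathcal R(n,1,n)$, and take $\mathcal V^{\rm par}=[-n,n]^n$. Every $X\in\mathcal X$ satisfies $X\succeq I/(2n)$, so $q=-X^{-1}v^{\rm par}$ respects the limit $\bar q=2n^{5/2}$. The central controller therefore makes finitely many mistakes for every $b>1$. Yet for $b\le cn/\log n$, with $c>0$ an absolute constant, every communication-free controller violates the limits at least one eighth of the time on the path with identical lines.

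The next result shows that the logarithm in (5) is necessary.

**Theorem 2 (No communication).** *Under Assumptions 1–3, for fixed $\kappa$ and uniformly in $\Delta$,*

$$(1-o(1))\frac{n}{\log_2 n}\;\le\; b^\star(\emptyset)\;\le\;(\log_2 9+o(1))\frac{n}{\log_2 n}.$$

*The upper bound is achieved by a controller that makes no mistake after time $O(n^3+n\|v(1)\|_\infty)$.*

Links along the power lines would remove this cost. When the topology is uncertain, however, the links must be laid without knowing which buses will be electrical neighbors. The *burning number* $\beta(\Gamma)$ is the least $\beta$ such that $\Gamma$ can be covered by $\beta$ balls of radii $0,1,\dots,\beta-1$ [14].

**Theorem 3 (Any communication graph).** *Under Assumptions 1–3, every graph $\Gamma$ on $[n]$ with burning number $\beta$ satisfies*

$$\frac{\beta}{8\log_2(2\beta)}\;\le\; b^\star(\Gamma)\;\le\;9\Delta^2\beta+4\kappa\Delta .$$

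*The lower bound also holds for randomized controllers that are told the grid after $\Gamma$ is fixed.*

For fixed $\kappa$ and $\Delta$, a family of communication graphs thus supports a headroom independent of $n$ exactly when its burning numbers are bounded. Section V shows that both ends of the estimate are attained up to constants. The grid used in the lower bound consists of one long feeder and a number of one-bus feeders.

## IV. Proofs

We begin by constructing the disturbance for Theorem 1. Let $0,\pi_1,\dots,\pi_D$ be a path from the substation, let $\ell=\pi_D$, and let $F$ be the feeder containing it. Divide time into periods of $2T$ steps that start at $t_0=1,1+2T,\dots$. Independently for each period, draw

- a vector $s\in\mathbb R^n$ with independent uniform signs at $\pi_1,\dots,\pi_{D-1}$ and zeros elsewhere;
- independent numbers $\xi_1,\dots,\xi_T$, uniform on $[-\delta,\delta]$.

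With $\mathbf 1_F$ the indicator vector of $F$, set

$$v^{\rm par}(t_0-1+\tau)=(1-\delta)\tau\,s+(\xi_1+\dots+\xi_\tau)\mathbf 1_F,\qquad 0\le\tau\le T. \tag{6}$$

During the next $T$ steps, retrace these values back to $0$. This sequence satisfies Assumption 1 and stays in $[-T,T]^n$. The first term of (6) forces the buses to convey $s$. The second limits how much a voltage can convey.

Fix a period, and condition on the seed and all earlier periods. This fixes $v(1),\dots,v(t_0)$. Call the controller *isolated* in this period if, for every $i\in F$ and $t_0\le t<t_0+T$, the injection $q_i(t)$ is then a function of $v_i(t_0+1),\dots,v_i(t)$ and the broadcasts up to time $t$. A communication-free controller with a coordinator is always isolated.

The *record at step $\tau$* consists of

$$y=\big(v_\ell(t_0+1),\dots,v_\ell(t_0+\tau)\big)$$

and the list $M$ of broadcasts at times $t_0,\dots,t_0+\tau-1$.

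**Lemma 1 (A safe record determines the drift).** *Suppose the controller is isolated, $\tau\le T$, and $(1-\delta)\tau>b$. If outcomes $(s,\xi)$ and $(s',\xi')$ with $s\ne s'$ have the same record at step $\tau$, then at least one of them has a mistake at time $t_0+\tau$.*

*Proof.* Let $k\le D-1$ be the largest index with $s_{\pi_k}\ne s'_{\pi_k}$, and let $S$ be the subtree rooted at $\pi_{k+1}$. Then $\ell\in S$, and $s$ agrees with $s'$ on $S$.

For $i\in S\cup\{\pi_k\}$, the paths $\mathcal P_i$ and $\mathcal P_\ell$ differ only in lines that lead to buses of $S$. Hence $X_{ij}=X_{\ell j}$ for every $j\notin S$. Subtracting row $\ell$ of (2) from row $i$ gives, for $1\le r\le\tau$,

$$v_i(t_0+r)=y_r+\sum_{j\in S}(X_{ij}-X_{\ell j})\,q_j(t_0+r-1)+(1-\delta)r\,s_i . \tag{7}$$

Both $\xi$ and the injections outside $S$ have cancelled.

We claim that every bus of $S$ has the same $q_j(t_0+r-1)$ and the same $v_j(t_0+r)$ in the two outcomes, for $r=1,\dots,\tau$. Suppose the voltages on $S$ agree through time $t_0+r-1$, as they do for $r=1$. Since the controller is isolated and the broadcasts agree, the injections on $S$ agree at time $t_0+r-1$. By (7), the voltages on $S$ agree at time $t_0+r$. This proves the claim.

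Now apply (7) with $i=\pi_k$ and $r=\tau$. Only the last term differs between the outcomes, so the two voltages differ by $2(1-\delta)\tau>2b$. They cannot both lie in $[-b,b]$. ∎

**Lemma 2 (There are too few records).** *Under the hypotheses of Lemma 1 on the controller and $\tau$, let $E$ be the event that $y\in[-V,V]^\tau$ and there is no mistake at time $t_0+\tau$. For every $V>0$,*

$$\Pr(E)\le 2^{1-D}\big(2^BV/\delta\big)^\tau .$$

*Proof.* Fix $s$. The injection $q(t_0+r-1)$ depends on $\xi$ only through $\xi_1,\dots,\xi_{r-1}$. Hence

$$y_r=\xi_r+\phi_r(\xi_1,\dots,\xi_{r-1})$$

for Borel functions $\phi_r$. A map of this form is a Borel bijection of $\mathbb R^\tau$ with Borel inverse, and it preserves volume by Fubini's theorem. Given $s$, the vector $y$ therefore has density at most $(2\delta)^{-\tau}$.

Let $Y_{s,M}\subseteq[-V,V]^\tau$ be the set of values of $y$ taken by outcomes in $E$ with drift $s$ and broadcasts $M$. For fixed $M$, Lemma 1 shows that these sets are disjoint as $s$ varies. Their volumes thus sum to at most $(2V)^\tau$. There are at most $2^{B\tau}$ choices of $M$, so

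$$\Pr(E)\le 2^{1-D}\sum_{M}\sum_s\frac{\operatorname{vol}(Y_{s,M})}{(2\delta)^\tau}\le 2^{1-D}\,2^{B\tau}(V/\delta)^\tau .\qquad∎$$

*Proof of Theorem 1.* For (i), apply Lemma 2 with $\tau=T$ and $V=b$. If there is no mistake at times $t_0+1,\dots,t_0+T$, then $E$ occurs. By (5), this has conditional probability at most $1/2$. Each period therefore contributes at least $1/2$ to the conditional expected number of mistakes.

For (ii), take $\delta=1/2$. Since $T\le D$, equation (2) gives $\|v(t)\|_\infty\le V$ at all times. Each integer $\tau\in(T/2,T]$ satisfies $(1-\delta)\tau>b$. By Lemma 2 and the choice of $T$, time $t_0+\tau$ is a mistake with conditional probability at least $1/2$. There are at least $T/2$ such integers, so each period contributes at least $T/4$.

A period lasts $2T$ steps. In both cases, the strong law for bounded martingale differences gives the stated density. ∎

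The same argument applies to buses that are too far apart in $\Gamma$ to hear from each other in time.

**Lemma 3 (Distant buses are isolated).** *Let $b\ge1$ and $T=\lfloor2b\rfloor+1$. Suppose $\Gamma$ has $D\ge T\log_2(2b)+2$ buses at pairwise distance at least $T$. Then there are a grid in $\mathcal R(n,1,2)$ and a random disturbance satisfying Assumption 1 for which every $\Gamma$-local controller almost surely makes infinitely many mistakes.*

*Proof.* Arrange these buses in a path $F$ leaving the substation. Connect every other bus directly to the substation, and give all lines $2x_e=1$. Use (6) with $\delta=1/2$. Each bus $j\notin F$ then satisfies $v_j(t')=q_j(t'-1)$.

Fix the seed and the earlier periods. In the formula for $q_i(t)$, replace each measurement $v_j(t')$ with $j\notin F$ and $t'>t_0$ by the formula for $q_j(t'-1)$. This introduces only measurements $v_l(t'')$ with $t''<t'$ and $d_\Gamma(j,l)\le t'-t''$. By the triangle inequality, these still satisfy (4).

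After finitely many substitutions, $q_i(t)$ is a function of the measurements $v_j(t')$ with $j\in F$, $t_0<t'\le t$, and $d_\Gamma(i,j)\le t+1-t'$. For $t<t_0+T$, this distance is less than $T$. If $i\in F$, it follows that $j=i$. The controller is therefore isolated, and the proof of Theorem 1(i) applies with $B=0$. ∎

We now turn to the upper bounds. In Lemmas 4–6, the grid is known and meets the bounds of Assumption 2. It may use only a subset of the buses in $[n]$.

**Lemma 4 (Algorithm 1 is safe).** *Suppose $\|w(t)\|_\infty\le1$, and Algorithm 1 starts from a voltage of norm at most $\rho$. After $(\rho+2)P$ steps, it maintains*

$$\|v(t)\|_\infty\le 2P+1+m+A .$$

*Proof.* During a service that starts at $t_0$,

$$v(t_0+\tau)=v(t_0)+Xz_\tau+\sum_{t=t_0}^{t_0+\tau-1}w(t),\qquad 1\le\tau\le m, \tag{8}$$

$$v(t_0+m+1)=v(t_0)-(P+1)\sigma+\sum_{t=t_0}^{t_0+m}w(t).$$

In particular, a completed service has no effect on voltages outside the group served.

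Fix a bus, and let $a_c$ be the absolute value of its voltage at the start of its $c$-th service. A cycle lasts $P$ steps, so

$$a_{c+1}\le|a_c-(P+1)|+P\le\max\{a_c-1,\;2P+1\}.$$

Since $a_1\le\rho+P$, we have $a_c\le2P+1$ for all $c\ge\lceil\rho\rceil+1$. The first of these services begins within $(\rho+2)P$ steps.

For such $c$, the absolute voltage is at most $2P+1+m+A$ during the exchange. From the correction until the next service of this bus, it is at most $|a_c-(P+1)|+P+A\le2P+1+A$. ∎

To match Theorem 1, about $\log n$ buses must signal at once. The next lemma allows this on every tree.

**Lemma 5 (Exchange without communication).** *For all integers $k,m\ge1$, every group of at most $km$ buses has a communication-free exchange of length $m$ and amplitude $8\kappa mk^33^k$.*

*Proof.* Split the group into $m$ sets of at most $k$ senders, one set for each step. Consider one set $K$. Let $\Lambda=8\kappa mk^23^k$. Sender $l\in K$ applies the offset $\alpha_l\sigma_l/X_{ll}$, where the constants $\alpha_l\in[0,\Lambda]$ are chosen below. The resulting voltage offset at bus $i$ is

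$$\sum_{l\in K}\gamma_{il}\alpha_l\sigma_l,\qquad \gamma_{il}:=X_{il}/X_{ll}\in[0,1].$$

Its magnitude is at most $k\Lambda$, as required. By (8), bus $i$ observes it with error at most $m$. A neighbor $i$ of a sender $j$ can therefore determine $\sigma_j$ if

$$\Big|\sum_{l\in K}\gamma_{il}\alpha_ld_l\Big|>m\quad\text{for all } d\in\{-1,0,1\}^K\text{ with }d_j\ne0 . \tag{9}$$

Choose the $\alpha_l$ independently and uniformly from $[0,\Lambda]$. If $i$ is a child of $j$, then $\gamma_{ij}=1$. If the branch bus $i$ is the parent of $j$, then $\gamma_{ij}=X_{ii}/(X_{ii}+2x_{ij})\ge1/(1+\kappa)$. Conditioning on all amplitudes other than $\alpha_j$, we see that each inequality in (9) fails with probability at most $2m(1+\kappa)/\Lambda\le4\kappa m/\Lambda$.

Although $j$ may have many neighbors, they have at most $k+1$ distinct rows $(\gamma_{il})_{l\in K}$. There is one parent, and at most $k-1$ children have a sender in their subtree. Every other child has the same row as $j$.

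There are thus fewer than $k(k+1)3^k\le2k^23^k$ distinct inequalities. Their failure probabilities sum to less than 1, so some fixed choice of amplitudes satisfies them all. ∎

With communication, buses that are close in $\Gamma$ can act as a team. A team can signal to all of its electrical neighbors in a number of steps that does not depend on its size.

**Lemma 6 (Exchange by teams).** *If $\Gamma$ has burning number $\beta$, the group of all buses has a $\Gamma$-local exchange of length $2(\Delta^2+1)\beta$ and amplitude $4\kappa\Delta$.*

*Proof.* Partition the buses into at most $\beta$ teams, each contained in a ball of radius less than $\beta$. Apply zero offset for $2\beta$ steps. By (4), every bus then knows all signs in its team. It remains to show that one team $C$ can inform its outside neighbors in $2\Delta^2$ steps, since the teams can then take turns.

*Scheduling.* Call the components of the tree with $C\cup\{0\}$ deleted *regions*. A bus of $C$ has at most one neighbor in each region, because the grid has no cycle.

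Color the regions with $\Delta$ colors so that regions adjacent to the same bus of $C$ get different colors. This can be done greedily, in order of the depth of each region's top bus. Indeed, a region can conflict with an earlier one only through the parent of its top bus, and that parent touches at most $\Delta-1$ other regions.

The team uses one slot for each pair $(c,d)\in[\Delta]^2$. Let $U$ be the union of the regions of color $c$. Let $I$ be the set of buses in $U$ with at least $d$ neighbors in $C$, and let $\mu(i)$ be the $d$-th such neighbor of $i\in I$. By construction,

$$i\text{ is the only neighbor of }\mu(i)\text{ in }U . \tag{10}$$

Every line from $C$ to a branch bus outside $C$ occurs as $(\mu(i),i)$ in some slot.

*Signal.* Let $h$ equal $0$ on $C\cup\{0\}$, equal $2\sigma_{\mu(i)}$ at each $i\in I$, and be harmonic elsewhere. Then $\|h\|_\infty\le2$, so $|(Lh)_i|\le4\Delta$. Define $f$ by

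- $f=h$ on $U$;
- $f_{\mu(i)}=2x_{i\mu(i)}(Lh)_i$ for $i\in I$, and $f=0$ on the rest of $C\cup\{0\}$;
- $f$ is harmonic on all remaining regions.

By (10), the map $\mu$ is injective, so $f$ is well defined. The maximum principle gives $\|f\|_\infty\le4\kappa\Delta$.

Again by (10), a bus $l\in U\setminus I$ has no neighbor in $\mu(I)$, so $(Lf)_l=(Lh)_l=0$. A bus $i\in I$ has exactly one, so

$$(Lf)_i=(Lh)_i-\frac{f_{\mu(i)}}{2x_{i\mu(i)}}=0 .$$

Hence $z=Lf$ is supported on $C$. It depends only on the signs in $C$, so the team can apply it.

The team applies $z$ for one step and zero offset for the next. In the first of these steps, the voltage at $i\in I$ changes by $2\sigma_{\mu(i)}$ plus an error of at most 1. This reveals $\sigma_{\mu(i)}$. ∎

Finally, we remove the knowledge of the grid.

**Lemma 7 (Unknown grids need almost no extra headroom).** *Suppose that, on every known grid on a subset of $[n]$ meeting the bounds of Assumption 2, Algorithm 1 has a $\Gamma$-local implementation with $2P+1+m+A\le b_0$. For each $0<\varepsilon\le1$, there is then a single deterministic $\Gamma$-local controller that, under Assumptions 1–3, maintains $\|v(t)\|_\infty\le(1+\varepsilon)b_0$ after*

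$$O\Big(b_0\big(\|v(1)\|_\infty+n^2\log(2n\kappa b_0/\varepsilon)\big)\Big)$$

*steps.*

*Proof.* Let $\theta=\varepsilon/(8n^2b_0)$. A *pulse* of size $a$ at bus $j$ sets $q_j=a$ for one step and returns to zero in the next, with all other injections zero. In the first step, bus $i$ sees a change within 1 of $aX_{ij}$.

First, each bus in turn makes a pulse of size $4/\theta$. Bus $i$ learns each $X_{ij}$ within $\theta/4$. Since $X_{ij}\ge1$ on a common feeder and $X_{ij}=0$ otherwise, it also learns which buses share its feeder. It rounds its estimates to the nearest multiples of $\theta/2$. Each rounded value is within $\theta/2$ of the truth and takes $O(\log(n\kappa/\theta))$ bits.

Next, each bus in turn transmits its rounded values bit by bit, using pulses of size $\pm2$. Every bus on its feeder reads the signs correctly, because $2X_{ij}\ge2$. All buses on a feeder now hold the same table. By a fixed rule, they select a grid on their bus set that meets the bounds of Assumption 2 and whose matrix $\hat X$ is entrywise within $\theta/2$ of the table. The true feeder is one candidate. Thus $|\hat X_{ij}-X_{ij}|\le\theta$.

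These two phases take $N=O(n^2\log(n\kappa/\theta))$ steps. They end with $q=0$ and $\|v\|_\infty\le\|v(1)\|_\infty+N$.

Feeders do not interact electrically. Each now runs Algorithm 1 for its own $\hat X$, dividing measurements by $1+\varepsilon$ and multiplying injections by $1+\varepsilon$. On a feeder, write the dynamics as

$$v(t+1)=v(t)+\hat Xu(t)+\hat w(t),\qquad \hat w(t)=w(t)+(X-\hat X)u(t).$$

We show by induction that $\|\hat w(t)\|_\infty\le1+\varepsilon$. If this holds before time $t$, all signs so far have been decoded correctly. Hence

$$\|\hat Xu(t)\|_\infty\le(1+\varepsilon)\max\{2A,\;P+1+A\}\le4b_0 .$$

Since $\|\hat X^{-1}\|_\infty\le2n$, we get $\|u(t)\|_\infty\le8nb_0$. Therefore $\|(X-\hat X)u(t)\|_\infty\le8n^2b_0\theta=\varepsilon$, which completes the induction. Lemma 4, scaled by $1+\varepsilon$, gives the result because $P\le b_0$. ∎

*Proof of Theorem 2.* For the lower bound, fix $0<\varepsilon<1$ and apply Theorem 1(i) to the path with identical lines. Take $D=n$, $B=0$, $\delta=1/\log_2n$, and $b=(1-\varepsilon)n/\log_2n$. The left side of (5) is at most

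$$\frac{(1-\varepsilon)n}{1-\delta}+\log_2n,$$

which is at most $n-2$ for large $n$.

For the upper bound, take $m=\lceil\log_2n\rceil$ and $k=\lfloor\log_3(n/m^6)\rfloor$. For large $n$ we have $1\le k\le m$ and $k=(1-o(1))\log_3n$. Use $\lceil n/(km)\rceil$ groups of size at most $km$. Lemma 5 gives $A\le8\kappa n/m^2$, and $P=(1+o(1))n/k$. Hence

$$2P+1+m+A\le(2\log_23+o(1))\frac{n}{\log_2n}.$$

Lemma 7 with $\varepsilon=1/n$ gives the claimed headroom and time bound. ∎

*Proof of Theorem 3.* For the upper bound, use a single group and Lemma 6. Then $P=m+1$, and

$$2P+1+m+A=6(\Delta^2+1)\beta+3+4\kappa\Delta\le9\Delta^2\beta+4\kappa\Delta .$$

Apply Lemma 7 and let $\varepsilon\to0$.

For the lower bound, let $b=\beta/(8\log_2(2\beta))$. Headroom below 1 is impossible, so we may assume $b>1$, which forces $\beta>32$. Let $r=\lfloor\beta/2\rfloor$, and take a maximal set of buses with pairwise distances greater than $r$. Let $D$ be its size.

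The balls of radius $r$ about these buses cover $\Gamma$. So do balls about them with radii $r,r+1,\dots,r+D-1$. Hence $\beta\le r+D$, and $D\ge\beta/2$. For $T=\lfloor2b\rfloor+1$, we have $T\le3b\le r$ and

$$T\log_2(2b)+2\le3\beta/8+2\le D .$$

Lemma 3 completes the proof. ∎

## V. Case Study

We evaluate the bounds for specific parameters. The figures below follow from the theorems and involve no simulation.

*a) The voltage band of [1].* The experiments in [1] use the band $[11.4^2,12.6^2]\ \mathrm{kV}^2$ and the disturbance bound $10\ \mathrm{kV}^2$. The headroom is $14.4/10=1.44$. Table I shows that, at this headroom, no communication-free controller has a finite-mistake guarantee under Assumption 1 on any grid of depth at least 8. On a path of 55 buses, (5) also rules out a coordinator that broadcasts 23 bits per step. These are worst-case statements and do not describe the load traces used in [1].

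**Table I.** Headrooms at which Theorem 1(i), with $B=0$, forces infinitely many mistakes.

| Depth $D$ | Headroom $b$ | $\delta$ | $T$ | Left side of (5), rounded up |
|---|---|---|---|---|
| 8 | 1.44 | 0.25 | 2 | 5.1 |
| 20 | 3.4 | 0.3 | 5 | 17.6 |
| 55 | 7.8 | 0.2 | 10 | 52.9 |
| 200 | 22 | 0.2 | 28 | 189.9 |

*b) Links laid along a path.* Fix $\kappa$ and $\Delta$, and let $\Gamma$ be a path. If the grid is known and follows the same path, headroom 1 suffices. Now let the grid vary over $\mathcal R(n,\kappa,\Delta)$. The graph has at least $n/T$ buses at pairwise distance at least $T$, and its burning number is $\lceil\sqrt n\rceil$ [14]. Lemma 3 and Theorem 3 place the required headroom between $\Omega(\sqrt{n/\log n})$ and $O(\sqrt n)$.

*c) Both ends of Theorem 3 are attained.* For $\Gamma=\emptyset$ we have $\beta=n$, and Theorem 2 gives $b^\star=\Theta(\beta/\log\beta)$. If $\Gamma$ is a complete binary tree, then $\beta=O(\log n)$. Choosing one leaf below each vertex of the middle level gives $\Omega(\sqrt n)$ buses at pairwise distance $\Omega(\log n)$. Lemma 3 then gives $b^\star=\Omega(\log n)$, so $b^\star=\Theta(\beta)$ for fixed $\kappa$ and $\Delta$.

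## VI. Conclusion

In the linearized radial model with ample reactive power and bounded reactance ratio, a central controller needs headroom just above 1 to make finitely many mistakes. Communication-free controllers need headroom of order $n/\log n$ in the worst case, and this order suffices even when the grid is unknown. For grids of bounded degree away from the substation, a communication graph fixed in advance reduces the requirement to its burning number, up to a logarithmic factor.

The results also indicate what a decentralized version of [1] would have to change. The lower bounds use disturbances that vary sharply between adjacent buses, and they assume that buses measure neither their loads nor their line flows. Smoother disturbances or richer sensing could avoid them. Our controllers serve to establish tightness: they use large initial probes and are not proposed for deployment. Open questions include the exact constant in Theorem 2, whether the lower bound of Theorem 3 holds for grids with a single feeder, and the extension to nonlinear power flow.
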